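# Optimal Number of Function Evaluations for Line Search in Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line search spends function values to make up for an unknown Lipschitz constant. We determine how many values are needed for smooth nonconvex functions in unrestricted dimension. The Lipschitz constant $L$ of the gradient and the initial gap $\Delta$ are unknown, apart from a lower estimate $L_0$ of $L$. An $\epsilon$-stationary point must be found with at most $\rho T$ gradient evaluations, where $T=1+L\Delta/\epsilon^2$ is the optimal order. Consider the problems with $L\le RL_0$ and $T\le\tau$, where $\tau\ge C$ and $C\le\rho\le c\log R$ for suitable constants. The optimal worst-case number of function evaluations is $\Theta(\rho^{-1}\log\tau+\log(\rho^{-1}\log R))$ for deterministic algorithms. For randomized algorithms, with counts in expectation, it is $\Theta(\log(\rho^{-1}\log R))$, and one initial line search suffices. Both results extend to derivatives of any order. For constant $\rho$, the deterministic bound is attained by a lazy Armijo rule which tests blocks of steps and discards those that fail. In contrast, gradient methods that only move forward need $\Omega(T)$ function values if they are to have the optimal order for all $L$ and $\Delta$.

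**Key Words.** Unconstrained optimization, inexact line search, function evaluations, oracle complexity, lower bounds.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and bounded below, but not necessarily convex. A line-search method for minimizing $f$ generates the points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0,\qquad k=1,2,\dots, \tag{1}$$

where $g_k=\nabla f(x_k)$. The directions are often required to satisfy the angle condition

$$-g_k^Td_k\ge\eta\|g_k\|\,\|d_k\|,\qquad \eta\in(0,1]. \tag{2}$$

If the Lipschitz constant $L$ of the gradient is known, the stepsize $-g_k^Td_k/(L\|d_k\|^2)$ guarantees descent, and $f$ never has to be evaluated. Under (2), a point with $\|\nabla f\|\le\epsilon$ is then found with $O(T)$ gradients, where $T=1+L\Delta/\epsilon^2$ and $\Delta=f(x_1)-\inf f$. In unrestricted dimension, this order is optimal even if every gradient comes with a function value (Ref. 1).

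When $L$ is unknown, the main approaches are the following.

(a) Backtracking. The Armijo rule (Ref. 2) tests each step with a function value. Shi and Shen (Ref. 3) replace $L$ by secant estimates and relax the test in order to save function evaluations. They close by expressing the hope for rules that need still fewer. Such rules use at least one value per iteration, as does the ratio test of higher-order regularization methods (Ref. 4).

(b) Delayed Tests. The watchdog and stabilization techniques (Refs. 5–6) take a bounded number of tentative steps and return to a stored point if a later test fails. The number of function values remains proportional to the number of iterations.

(c) Function-Free Methods. AdaGrad stepsizes (Ref. 7) and the regularization methods of Gratton, Jerad, and Toint (Ref. 8) attain the optimal order in $\epsilon$ without function values, but their bounds depend less favorably on the unknown constants. For convex functions, safeguarded secant estimates can replace the line search (Ref. 9).

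These results leave open whether function values are needed for the optimal bound $O(T)$ and, if so, how many. The closest result that we know is due to Chewi, Bubeck, and Salim (Ref. 10), who show that function values and randomization both help in one dimension when the constants are known. Function values are also necessary for deterministic nonsmooth optimization (Ref. 11). Separate budgets for gradients and Hessians are studied in Ref. 12, and the cost of adaptivity for trust-region methods is studied in Ref. 13.

In this paper, we answer the question up to constant factors. Let $L_0\le L$ be an initial estimate. Consider the problems with $L\le RL_0$ and $T\le\tau$, and allow $\rho T$ gradient evaluations on each of them. For $\tau\ge C$ and $C\le\rho\le c\log R$, the least possible worst-case number of function evaluations has the order

$$\frac{\log\tau}{\rho}+\log\frac{\log R}{\rho}\quad\text{(deterministic)},\qquad\qquad \log\frac{\log R}{\rho}\quad\text{(randomized)}. \tag{3}$$

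Counts for randomized algorithms are expectations. The algorithms attaining (3) know neither $R$ nor $\tau$, while the lower bounds apply to all algorithms, including those that know both. The same formulas hold for methods using $p$ derivatives when the $p$th derivative is Lipschitz continuous, with $T$ defined accordingly.

Thus, a deterministic method of optimal order needs only logarithmically many function values, but it cannot manage with a number independent of $\epsilon$. A randomized method can. Our algorithms sometimes abandon steps already taken. We show that forward gradient methods, defined in Section 5.4, need $\Omega(T)$ function values to have the optimal order for all $L$ and $\Delta$, even with randomization.

Several tools are borrowed. Bisection on the exponent of the stepsize appears in Ref. 14, and gradients at random points of a segment are used in Refs. 10 and 15. Hiding a rise of $f$ between gradient evaluations is the one-dimensional argument of Ref. 10. Chain functions and their rotation are adapted from Ref. 1.

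Neither of the last two devices suffices for the deterministic lower bound. On a chain, a decrease of order $k$ occurs within distance $O(\sqrt k)$, so it can be verified cheaply by integrating the gradient along a chord. On a straight slope, one function value far ahead verifies the whole descent. We construct a function that alternates slopes and chains and excludes both shortcuts.

Section 2 describes the lazy line-search rule, and Section 3 proves its global convergence. Sections 4 and 5 establish the upper and lower bounds. Section 6 contains concluding remarks.

## 2. Lazy Line-Search Rule

Fix an integer $p\ge1$ and a number $L_0>0$. The following assumptions are in force throughout.

(H1) The gap $\Delta=f(x_1)-\inf f$ is finite.

(H2) The function $f$ is $p$ times continuously differentiable, and $\nabla^pf$ is Lipschitz continuous on $\mathbb R^n$ in the operator norm.

We denote by $L=L(f)$ the larger of $L_0$ and the Lipschitz constant in (H2). The letters $c,C,C_0,C_1,\dots$ denote positive constants depending only on $p$, and $\lg$ is the binary logarithm. In Sections 2 and 3, we take $p=1$.

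**Lemma 2.1.** Suppose that a test on the positive integers is passed by every $j\ge j^*$, where $j^*\ge1$. With at most $2\lg j^*+3$ tests, one can find an integer $j$ which passes and for which either $j=1$ or $j-1$ fails.

**Proof.** Try $1,2,4,\dots$ until some $2^r$ passes. Then $r\le\lceil\lg j^*\rceil$. If $r\ge1$, bisect $[2^{r-1},2^r]$, always keeping a failing left endpoint and a passing right endpoint. At most $2r+1$ tests are made. □

Fix $\sigma\in(0,1/2]$. A *block* of length $b$, with anchor $a$ and estimate $M$, consists of the steps

$$y_1=a,\qquad y_{i+1}=y_i-\frac{g_i^Td_i}{M\|d_i\|^2}\,d_i,\qquad i=1,\dots,b,$$

where $g_i=\nabla f(y_i)$ and $d_i$ is any descent direction at $y_i$. The block *passes* if

$$f(y_{b+1})\le f(a)-\frac{\sigma}{M}\sum_{i=1}^b\big(g_i^Td_i/\|d_i\|\big)^2. \tag{4}$$

**Algorithm A (Lazy Armijo Rule).** Stop whenever a zero gradient is found.

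Step 0. Evaluate $f(x_1)$ and $\nabla f(x_1)$, and choose a descent direction. Apply Lemma 2.1 to the blocks of length one along this direction, with $M=2^{j-1}L_0$. Accept the block found and call it block 0. Keep its $M$, let $a$ be its endpoint, and set $t:=1$.

Step 1. Compute a block of length $2^t$ from $a$, and evaluate $f$ at its endpoint.

Step 2. If the block passes, accept it and move $a$ to its endpoint. Otherwise, discard it and set $M:=2M$.

Step 3. Set $t:=t+1$ and go to Step 1.

**Remark 2.1.** For $b=1$, inequality (4) is the test that Ref. 3 applies to its first trial step, with $\sigma$ in place of the constant $\sigma(1-\mu/2)$ used there. Note that the block length doubles after a failure as well as after a success.

## 3. Global Convergence Analysis

**Theorem 3.1.** Assume (H1) and (H2) with $p=1$. Then Algorithm A has the following properties.

(i) At most $\lg(2L/L_0)$ blocks are discarded, and the accepted steps satisfy

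$$\sum\big(g_i^Td_i/\|d_i\|\big)^2\le 2L\Delta/\sigma .$$

(ii) While at most $N\ge 1$ gradients have been evaluated, the number of function evaluations is at most

$$\lg N+2\lg\lg(4L/L_0)+4 .$$

(iii) Let $\gamma_N$ be the smallest norm among the first $N$ gradients evaluated, discarded blocks included. If the directions satisfy (2), then

$$\gamma_N^2\le 8L\Delta/(\sigma\eta^2N).$$

**Proof.** By (H2), a step with $M\ge L$ decreases $f$ by at least $(g_i^Td_i/\|d_i\|)^2/(2M)$. Hence a block can fail only if $M<L$. After Step 0, we therefore always have $L_0\le M<2L$. This bounds the number of failures. Adding (4) over the accepted blocks completes the proof of (i).

We charge $2^t$ gradient evaluations to block $t$. Let $t$ be the largest integer with $2^{t+1}-1\le N$, so that $N/4<2^t\le N$. Blocks $1,\dots,t$ use one function value each. Step 0 uses $f(x_1)$ and the tests of Lemma 2.1, with $j^*\le\lg(4L/L_0)$. This gives (ii).

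Let $M_r$ be the estimate after block $r$ has been tested. We claim that

$$\sigma\eta^2\gamma_N^2\,2^r/M_r\le\Delta,\qquad r=0,\dots,t. \tag{5}$$

For an accepted block, and in particular for $r=0$, this follows from (2) and (4). For a discarded block, $2^r/M_r=2^{r-1}/M_{r-1}$, so it follows by induction. Taking $r=t$ gives (iii). □

Part (i) recovers the summability conclusion of Theorem 3.1 of Ref. 3 with exponentially fewer function evaluations.

## 4. Upper Complexity Bounds

We now allow any $p\ge1$. An algorithm is given $x_1$, $\epsilon$, and $L_0$, and it makes queries of two kinds at points of its choice. A *function evaluation* returns $f(x)$. A *derivative evaluation* returns $\nabla f(x),\dots,\nabla^pf(x)$. The run ends with the first derivative evaluation at a point where $\|\nabla f\|\le\epsilon$; we call such a point *stationary*. Let $N_f$ and $N_g$ be the numbers of queries of the two kinds. Other computation is exact and is not counted.

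Put

$$T=T(f)=1+\Delta L^{1/p}\epsilon^{-(p+1)/p}. \tag{6}$$

Let $\mathcal P(R,\tau)$ be the class of problems, in all dimensions, with $L(f)\le RL_0$ and $T(f)\le\tau$. An algorithm is *$\rho$-efficient* on this class if it terminates with $N_g\le\rho T(f)$ on each member. Let $Q_{\rm det}(\rho,R,\tau)$ be the infimum, over deterministic $\rho$-efficient algorithms, of the worst-case value of $N_f$ on the class. Define $Q_{\rm ran}(\rho,R,\tau)$ in the same way for randomized algorithms, using $\mathbb EN_g$ and $\mathbb EN_f$.

Replacing $f(x)$ by $f(x_1+\ell x)/(\epsilon\ell)$, where $\ell=(\epsilon/L_0)^{1/p}$, preserves $T$ and $L/L_0$. In all remaining proofs, we may therefore assume that

$$x_1=0,\qquad \epsilon=L_0=1,\qquad T=1+\Delta L^{1/p}.$$

**4.1. Trial Steps and the Initial Search.** Let

$$P_x(s)=\sum_{j=1}^p\nabla^jf(x)[s]^j/j!,\qquad h^*=(8L)^{-1/p}<1.$$

The number $h^*$ is unknown to the algorithm. Taylor's theorem gives

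$$\|\nabla f(x+v)-\nabla P_x(v)\|\le L\|v\|^p, \tag{7}$$

and the right-hand side is at most $1/8$ when $\|v\|\le h^*$.

The *$h$-step* from $x$ is a minimizer $s$ of $P_x(s)+\|s\|^2/(4h)$ over $\|s\|\le h$, with ties broken by a fixed rule. It is *full* if $\|s\|=h$. The *$h$-run* is the sequence of $h$-steps starting at $0$, with one derivative evaluation at each new point. For $p=1$, it is the normalized gradient method.

**Lemma 4.1.** A full step satisfies $P_x(s)\le-h/4$, and any other step satisfies $\|\nabla P_x(s)\|<1/2$. If $h\le h^*$, a full step decreases $f$ by at least $h/8$, and any other step ends at a stationary point. If $h^*/2<h\le h^*$, the $h$-run reaches a stationary point in at most

$$W=1+16\Delta/h^*\le128\,T$$

steps.

**Proof.** For a full step, compare the minimum value with the value at $s=0$. For any other step, $\nabla P_x(s)=-s/(2h)$. The assertions for $h\le h^*$ follow from (7) and its integral along the step. Finally, such a run contains at most $8\Delta/h$ full steps before it ends. □

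From now on in this section, $m\ge1$ is an integer parameter and $B=2^m$.

**Lemma 4.2.** With at most two derivative evaluations and at most

$$q_0=2\lg\big(1+(\lg L)/m\big)+8$$

function evaluations, one finds either a stationary point or a number $h>0$ such that

$$h^*<Bh,\qquad h\le8\Delta. \tag{8}$$

**Proof.** Evaluate the derivatives at $0$, and suppose that $0$ is not stationary. Let $r>0$ be the least norm of a vector $v$ with $\|\nabla P_0(v)\|\le1/2$, with $r=\infty$ if there is none. If $r<\infty$, evaluate the derivatives at such a vector of least norm. By (7), either it is stationary or $r>h^*$.

We may thus assume that $h_0=\min\{1,r\}>h^*$. By Lemma 4.1, every $h$-step from $0$ with $h\le h_0$ is full.

Put $h_j=h_0B^{-j}$. Say that $j\ge1$ passes if the $h_j$-step from $0$ decreases $f$ by at least $h_j/8$. Every $j$ with $h_j\le h^*$ passes, so Lemma 2.1 applies with $j^*=\lceil\lg(8L)/m\rceil$. For the index $j$ that it returns, $h_{j-1}>h^*$ and $h_j/8\le\Delta$. Hence $h=h_j$ satisfies (8). Including $f(0)$, we have used at most $2\lg j^*+4\le q_0$ function values. □

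**4.2. Deterministic Methods.** Running several step lengths side by side allows longer intervals between tests.

**Algorithm B.** Stop as soon as a stationary point is found.

Step 0. Obtain $h$ from Lemma 4.2, and set $b:=1$.

Step 1. Start the $2m+1$ runs with step lengths $2^ih$, $-m\le i\le m$. Make $Bb$ sweeps, each of which advances every run by one step.

Step 2. Evaluate $f$ at the last point $y$ of the $h$-run. If $f(y)>f(0)-Bbh/8$, set $h:=h/B$.

Step 3. Set $b:=Bb$ and go to Step 1.

**Theorem 4.1.** Under (H1) and (H2), Algorithm B terminates with

$$N_g\le CmT,\qquad N_f\le \lg(128T)/m+q_0 .$$

**Proof.** We first show that, whenever Step 1 begins,

$$h^*<Bh,\qquad bh\le8\Delta. \tag{9}$$

Initially, this is (8). If $h$ is kept in Step 2, then $Bbh\le8\Delta$, and (9) persists. If $h$ is reduced, Lemma 4.1 shows that its old value exceeded $h^*$. The product $bh$ is then unchanged after Step 3, so (9) again persists.

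Next, each execution of Step 1 contains at most $W$ sweeps. Indeed, if $h^*\ge h/B$, then by (9) one of the runs has its step length in $(h^*/2,h^*]$, and Lemma 4.1 applies. If $h^*<h/B$, then

$$Bb\le8\Delta B/h<8\Delta/h^*\le W.$$

The $t$th execution, if completed, contains $B^t$ sweeps. Hence Step 2 is reached at most $(\lg W)/m$ times. The completed executions contain at most $2W$ sweeps in total, and the last execution contains at most $W$. Thus $N_g\le2+3(2m+1)W$. □

**Remark 4.1.** If a bound $L\le R$ is known, we can interleave the runs with $h=2^{-i}$, $1\le i\le\lceil\lg(8R)\rceil$. By Lemma 4.1, this gives $N_f=0$ and $N_g\le C\,T\log(2R)$.

**4.3. Randomized Methods.** Random derivative evaluations can replace every test after the initial search. Let $y_0=0,y_1,\dots$ be the $h$-run, and let $s_k=y_k-y_{k-1}$. For a full step, define

$$e_k(u)=\big[\nabla f(y_{k-1}+us_k)-\nabla P_{y_{k-1}}(us_k)\big]^Ts_k/h,\qquad 0\le u\le1 .$$

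Let $\theta_k$ be the measure of the set $\{u:|e_k(u)|>1/8\}$.

**Lemma 4.3.** We have $\max|e_k|\le C(1+Lh^p\theta_k^p)$.

**Proof.** Write $e=e_k$ and $\theta=\theta_k$. The function $e^{(p-1)}$ is Lipschitz continuous with constant $Lh^p$, and $|e|\le Lh^p$ by (7). The latter bound settles the case $\theta\ge1/(4p)$. Continuity settles the case $\theta=0$.

In the remaining case, any given $u$ lies in a subinterval of $[0,1]$ of length $4p\theta$. Divide this subinterval into $2p$ pieces of length $2\theta$. Each piece contains a point where $|e|\le1/8$. Taking alternate pieces, we obtain $p$ such points at mutual distances at least $2\theta$. Lagrange interpolation at these points gives

$$|e(u)|\le p(2p)^{p-1}/8+Lh^p(4p\theta)^p/p!. \qquad\square$$

Put $a=1/(2p+2)$ and $\pi_k=k^{-a}-(k+1)^{-a}$, so that $\sum_{k\ge1}\pi_k=1$.

**Procedure C($h$).** Stop as soon as a stationary point is found.

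Step 1. Advance the $h$-run by one step. If the step is not full, go to Step 3.

Step 2. Draw $k$ with probability $\pi_k$, and draw $u$ uniformly from $[0,1]$. If step $k$ of the run has been made, compute $e_k(u)$, and go to Step 3 if $|e_k(u)|>1/8$. In all other cases, go to Step 1.

Step 3. Set $h:=h/2$, start the new $h$-run at $0$, and go to Step 1.

**Theorem 4.2.** Assume (H1) and (H2). Obtain $h$ from Lemma 4.2, and interleave the procedures C($2^ih$), $0\le i\le m$. This algorithm terminates almost surely, with

$$\mathbb EN_g\le CmT,\qquad N_f\le q_0 .$$

**Proof.** Only the initial search uses function values. It suffices to show that one of the procedures has expected cost $O(T)$.

Call the part of a procedure that uses one step length a *phase*. By (7) and Lemma 4.1, a phase with step length in $(h^*/2,h^*]$ never reaches Step 3 and terminates within $W$ steps. If $h\le h^*$, then by (8) one of the procedures starts with such a phase. Otherwise, consider the procedure with $i=0$. It passes through step lengths in $(h^*,8\Delta]$ until it terminates or reaches such a phase.

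Fix a phase with step length $h\in(h^*,8\Delta]$, and put $D=\lceil16\Delta/h\rceil$. Then $Dh\le24\Delta$ and $D\le CT$. The $h$-run itself is not random. If one of its first $D$ steps is not full or ends at a stationary point, the phase has at most $D$ steps. Otherwise,

$$-\Delta\le f(y_D)-f(0)\le-Dh/4+h\sum_{k=1}^D\int_0^1e_k(u)\,du .$$

Since $\Delta/h\le D/16$ and $\int_0^1e_k\le1/8+\theta_k\max|e_k|$, we obtain

$$\sum_{k=1}^D\theta_k\max|e_k|\ge D/16 .$$

Let $\Theta=\sum_{k\le D}\theta_k$. Lemma 4.3 gives $\Theta+Lh^p\Theta^{p+1}\ge cD$. Therefore,

$$\Theta/D\ge c\min\big\{1,[L(Dh)^p]^{-1/(p+1)}\big\}\ge c\,T^{-p/(p+1)} .$$

Once $D$ steps have been made, each execution of Step 2 ends the phase with conditional probability at least

$$\pi_D\Theta\ge cD^{-a}\,\Theta/D\ge c\,T^{-(1-a)} .$$

The expected number of steps in the phase is thus at most $24\Delta/h+CT^{1-a}$.

There are at most $1+\lg(64T)$ such phases, and their terms $24\Delta/h$ add up to at most $48\Delta/h^*$. The expected total number of steps is at most

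$$W+48\Delta/h^*+CT^{1-a}\big[1+\lg(64T)\big]\le CT .$$

Each step accounts for at most two derivative evaluations. □

## 5. Lower Complexity Bounds

**5.1. Hard Functions.** Fix a nondecreasing $C^\infty$ function $\Psi$ which equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi(t)=12/(1+e^{-t})$. Then $0<\Phi<12$, all derivatives of $\Phi$ are bounded, $\Phi'>0$, and $\Phi'\ge2$ on $[-1,1]$. For an integer $N\ge1$, define

$$\chi(t)=2\int_{-\infty}^{-t}\Psi(u)\,du,\qquad G_N(t)=2\int_{-\infty}^t\Psi(u)\big[1-\Psi(u-N)\big]\,du,$$

$$H_N(\xi)=-\sum_{i=1}^N\Psi(\xi_{i-1})\Phi(\xi_i),\qquad \xi\in\mathbb R^N,\quad \xi_0:=1 .$$

We call $G_N$ a *slope* and $H_N$ a *chain*. The chain satisfies

$$-12N\le H_N\le0,\qquad\|\nabla H_N\|\le C\sqrt N,\qquad\|\nabla^jH_N\|\le C\quad(2\le j\le p+1). \tag{10}$$

Indeed, its $j$th derivative along a unit vector $v$ is at most $C\sum_i|v_i|^j$ in absolute value. By polarization, such directional bounds control the operator norms.

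Let $N_1,\dots,N_S$ be positive integers. Stage $s$ has a scalar variable $z_s$ and a vector variable $\xi^s\in\mathbb R^{N_s}$. Let $w_s$ be the last coordinate of $\xi^s$, with $w_0:=1$. Order the coordinates as $z_1,\xi^1,z_2,\xi^2,\dots$, and define

$$E_s=-\Psi(w_{s-1})\Phi(z_s)-G_{N_s}(z_s)+\Psi(z_s/N_s)H_{N_s}(\xi^s),$$

$$F_S=\sum_{s=1}^S\Big[E_s+\chi(z_s)+\sum_{i=1}^{N_s}\chi(\xi^s_i)\Big]. \tag{11}$$

The chain of each stage delays the discovery of the next slope. The factor $\Psi(z_s/N_s)$ makes the descent of that chain available only far along the present slope.

**Lemma 5.1.** The function $F_S$ has the following properties.

(i) $\|\nabla^{p+1}F_S\|\le C_0$ everywhere.

(ii) $E_s\ge-12-26\min\{z_s^+,N_s\}$, where $z^+=\max\{z,0\}$. Moreover, $F_S(0)<0$.

(iii) If $w_S<1$, then $\|\nabla F_S\|\ge2$.

(iv) If the coordinates numbered $k,k+1,\dots$ of a point vanish, then every term of (11) involving a coordinate numbered above $k$ vanishes near that point. Here, the chains are expanded into their summands.

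**Proof.** (i) Differentiate $\Psi(z/N)H_N(\xi)$ a total of $i$ times in $z$ and $j$ times in $\xi$, where $i+j=p+1\ge2$. By (10), the result is bounded by $CN^{1-i}$ if $j=0$, by $CN^{1/2-i}$ if $j=1$, and by $C$ if $j\ge2$. Each of these is at most $C$. The other terms also have bounded derivatives of order $p+1$. Each variable occurs in a bounded number of these terms. Since $p+1\ge2$, their derivatives along a unit vector have a bounded sum.

(ii) We have $G_N(z)\le2\min\{z^+,N+1\}$. The last term of $E_s$ is at least $-12N_s$, and it vanishes for $z_s\le N_s/2$. These facts give the bound on $E_s$. Also, $F_S(0)=-6$.

(iii) Every term is nonincreasing in every coordinate. Call $z_s$ complete if $z_s\ge N_s$, and call $\xi^s_i$ complete if $\xi_i^s\ge1$. Consider the first incomplete coordinate, and let $t$ be its value. Its partial derivative receives a contribution of at most $-2$ from one of the following terms: from $\chi$ if $t\le-1$; from the term containing $\Phi(t)$ if $|t|\le1$; and from the slope if the coordinate is $z_s\in[1,N_s)$.

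(iv) The functions $\chi$ and $G_N$ vanish near $0$. Every other term in question has a factor $\Psi$ whose argument is a multiple of a coordinate numbered at least $k$. □

**Lemma 5.2.** Let $I$ be a half-open interval of length $\ell$ containing at most $k$ marked points. There is a nondecreasing $C^\infty$ function $\psi_I$, equal to $0$ to the left of $I$ and to $52\ell$ to its right, which is constant near each marked point and each endpoint and satisfies

$$|\psi_I^{(p+1)}|\le C\,[(k+1)/\ell]^p .$$

**Proof.** Divide $I$ into $2(k+1)$ equal half-open cells. At least $k+1$ cells contain no marked point. In the middle half of each of $k+1$ such cells, let $\psi_I$ rise by $52\ell/(k+1)$ along a rescaled copy of $\Psi$. Keep it locally constant elsewhere. □

**5.2. Dependence on the Accuracy.** The next bound holds even if an arbitrary additive term is allowed in the derivative count.

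**Theorem 5.1.** Let $\rho\ge1$, $A\ge0$, $\tau\ge1$, and $\log R\ge C\rho$. Suppose that a deterministic algorithm terminates with $N_g\le\rho T(f)+A$ on every problem in $\mathcal P(R,\tau)$. Then, on some problem in this class,

$$N_f\ge\frac c\rho\log\frac{\tau}{A+1}-C. \tag{12}$$

**Proof.** Let $m=\lceil2C_2\rho\rceil$, where the constant $C_2\ge1$ is determined in (15) and does not depend on $m$. Put

$$N_s=4^{ms}\lceil A+1\rceil,\qquad n_s=\sum_{r=1}^s(N_r+1),\qquad s\ge0 .$$

Thus $n_s$ is the number of coordinates in the first $s$ stages. By Lemma 5.1, $T(F_S)\le C_3N_S$ for some $C_3\ge1$. Let $S\ge1$ be the largest integer with $C_3N_S\le\tau$. If there is none, (12) is trivial. By the maximality of $S$, it suffices to force $S$ function evaluations.

*Choice of the problem.* We work in dimension $2n_S$ and take

$$f(y)=F_S(u_1^Ty,\dots,u_{n_S}^Ty),$$

where the vectors $u_k$ are orthonormal. Number the queries of both kinds in a single sequence $y_1,y_2,\dots$. After seeing $y_k$, choose $u_k$ orthogonal to $y_1,\dots,y_k$ and $u_1,\dots,u_{k-1}$.

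At $y_k$, the coordinates numbered $k$ and above will then vanish. By Lemma 5.1(iv), the answer depends only on $u_1,\dots,u_k$, so the construction is consistent. By Lemma 5.1(iii), none of the first $n_S$ query points is stationary. The resulting problem belongs to $\mathcal P(R,\tau)$.

We claim that, for each $s=1,\dots,S$, one of the queries

$$y_k,\qquad n_{s-1}<k\le n_s, \tag{13}$$

is a function evaluation. Suppose that this fails for some $s$, and write $N=N_s$. Then (13) consists of $N+1$ derivative evaluations. Mark their $z_s$-coordinates on the real line.

*Choice of a scale.* For $0\le i<2m$, let $k_i$ be the number of marked points in

$$I_i=[2^iN_{s-1},\,2^{i+1}N_{s-1}).$$

These intervals partition $[N_{s-1},N)$, and

$$\sum_{j=0}^{m-1}\ \sum_{i=j}^{2m-1}2^{j-i}k_i\le2\sum_ik_i\le4N .$$

Hence there is $j<m$ such that $k_i\le2^{i-j}\,4N/m$ for all $i\ge j$. Put $D=2^jN_{s-1}$. Then $1\le D\le N/2^m\le N/m$, and

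$$(k_i+1)/|I_i|\le5N/(mD),\qquad j\le i<2m. \tag{14}$$

*A second problem.* Using Lemma 5.2, let $\psi=\sum_{i=j}^{2m-1}\psi_{I_i}$. For $z\in I_i$ with $i\ge j$, we have

$$\psi(z)\ge52(2^iN_{s-1}-D)\ge26z-52D .$$

Also, $\psi(z)=52(N-D)$ for $z\ge N$, and $\psi(z)=0$ for $z\le D$. Thus, for every $z$,

$$\psi(z)\ge26\min\{z^+,N\}-52D .$$

On the same space and in the same rotated coordinates, define

$$\tilde f=F_s+\psi(z_s).$$

By Lemma 5.1(ii), the stages before $s$ contribute at least $-CN_{s-1}\ge-CD$, while $E_s+\psi(z_s)\ge-12-52D$. Since $\chi\ge0$ and $\tilde f(0)<0$, the gap of $\tilde f$ is at most $CD$.

The derivatives of the functions $\psi_{I_i}$ have disjoint supports, and $1\le N/(mD)\le4^m$. Lemma 5.1(i), Lemma 5.2, and (14) therefore give

$$L(\tilde f)\le C_1[N/(mD)]^p\le C_14^{mp},\qquad T(\tilde f)\le C_2N/m. \tag{15}$$

The assumption on $R$ gives $L(\tilde f)\le R$. The choice of $m$ gives $T(\tilde f)\le N/(2\rho)\le\tau$. Hence $\tilde f\in\mathcal P(R,\tau)$. Since $A\le N/2$, the algorithm must solve this problem with at most $N$ derivative evaluations.

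*Comparison of the runs.* By Lemma 5.1(iv), the stages after $s$ vanish near each of the first $n_s$ query points. At the first $n_{s-1}$ of them, $z_s=0$, so $\tilde f=f$ nearby. Near each point of (13), the difference $\tilde f-f$ is constant, and only derivatives are requested there.

The first $n_s$ answers are thus identical on the two problems. Consequently, the algorithm makes at least $N+1$ derivative evaluations on $\tilde f$. This contradiction proves the claim and the theorem. □

**Remark 5.1.** The problem on which (12) occurs has $L\le CL_0$. The function values are therefore needed even when the initial estimate is essentially correct. The proof remains valid if a derivative evaluation returns the derivatives of all orders.

**Corollary 5.1.** Fix $L_0$, $\bar\Delta>0$, $\rho\ge1$, and $R$ with $\log R\ge C\rho$. Suppose that, for each $\epsilon$, a deterministic algorithm terminates with $N_g\le\rho T(f)+A(\epsilon)$ whenever $L\le RL_0$ and $\Delta\le\bar\Delta$. If $A(\epsilon)=o(\epsilon^{-(p+1)/p})$, its worst-case number of function evaluations tends to infinity as $\epsilon\to0$. If $A(\epsilon)=O(\epsilon^{-b})$ with $b<(p+1)/p$, this number is $\Omega(\log(1/\epsilon))$.

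**Proof.** Apply Theorem 5.1 with $\tau=1+\bar\Delta L_0^{1/p}\epsilon^{-(p+1)/p}$. Every problem in $\mathcal P(R,\tau)$ then has $\Delta\le\bar\Delta$. □

**5.3. Dependence on the Initial Estimate.** Randomization does not remove the cost of the first line search.

**Theorem 5.2.** If $\rho\ge1$, $\tau\ge C$, and $\log R\ge C\rho$, then

$$Q_{\rm ran}(\rho,R,\tau)\ge c\log\big[(\log R)/\rho\big].$$

**Proof.** We use functions of one variable. Let $J$ be a positive integer, fixed below. Draw $j$ uniformly from $\{1,\dots,J\}$ and, independently, $u$ uniformly from $[0,1/2]$. For each integer $i\le j$, let *ramp $i$* be the interval

$$\big[2^{-i}(1+u),\ 2^{-i}(1+u+\omega_i)\big]\subset[2^{-i},2^{1-i}),\qquad\omega_i=2^{-(j-i)/2}/4 .$$

Let $\psi$ vanish to the left of ramp $j$ and equal $8\cdot2^{-i}$ between ramps $i$ and $i-1$. Across each ramp, let it rise along a rescaled copy of $\Psi$. Put $f(z)=-2z+\psi(z)$.

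Up to the right end of ramp $j$, we have $f\ge-4\cdot2^{-j}$, and beyond it we have $f\ge0$. On ramp $i$,

$$|f^{(p+1)}|\le C2^{ip+(j-i)(p+1)/2}\le C2^{jp}.$$

Hence $L(f)\le C2^{Jp}$ and $T(f)\le C_4$. We can therefore choose $J\ge c\log R$ so that all these problems belong to $\mathcal P(R,\tau)$.

Off the ramps, $f'=-2$ and all higher derivatives vanish. In particular, every stationary point lies on a ramp. At a point $z\in[2^{-i},2^{1-i})$ off the ramps, $\psi(z)$ is one of the three numbers $0$, $4\cdot2^{-i}$, $8\cdot2^{-i}$. For $z\le0$, it is $0$. Any fixed point lies on a ramp with probability at most

$$\frac1J\sum_{l\ge0}\frac{2^{-l/2}}2\le\frac2J. \tag{16}$$

Consider a $\rho$-efficient algorithm with $\mathbb EN_f\le q$ on the class, and put $N=4C_4\rho\ge 1$. By Markov's inequality, it terminates with $N_g\le N$ and $N_f\le4q$ with probability at least $1/2$.

Fix its internal randomness, and truncate it at these budgets. Until a ramp is hit, a derivative evaluation has one possible answer and a function evaluation has at most three. All queries up to and including the first hit therefore lie in a set of at most $3^{4q}(N+4q)$ points. This set does not depend on $j$ or $u$. Using (16) and averaging over the internal randomness, we obtain

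$$1/2\le(2/J)\,3^{4q}(N+4q)\le(2N/J)(3e)^{4q}.$$

Thus $(3e)^{4q}\ge c(\log R)/\rho$. This proves the theorem when the constant in the hypothesis on $R$ is large enough. □

We can now state the main result.

**Theorem 5.3.** For each $p\ge1$, there are constants $c,C>0$ such that, whenever $\tau\ge C$ and $C\le\rho\le c\log R$,

$$Q_{\rm det}(\rho,R,\tau)=\Theta\Big(\frac{\log\tau}\rho+\log\frac{\log R}\rho\Big),\qquad Q_{\rm ran}(\rho,R,\tau)=\Theta\Big(\log\frac{\log R}\rho\Big).$$

The implied constants depend only on $p$. If $R\ge1$ and $\rho\ge C\log(2R)$, both quantities are zero.

**Proof.** For the upper bounds, apply Theorems 4.1 and 4.2 with $m$ equal to the integer part of a sufficiently small constant multiple of $\rho$.

Theorem 5.2 gives the lower bound on $Q_{\rm ran}$. It also applies to $Q_{\rm det}\ge Q_{\rm ran}$ and shows, in particular, that $Q_{\rm det}$ is bounded below by a positive constant. Theorem 5.1 with $A=0$ then gives

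$$(\log\tau)/\rho\le C(Q_{\rm det}+1)\le CQ_{\rm det}.$$

Adding the two lower bounds gives the deterministic formula. The last assertion is Remark 4.1. □

**5.4. Forward Methods.** Let $p=1$. A *forward method* evaluates gradients only at its iterates $x_1,x_2,\dots$. After computing $g_k$, it may evaluate $f$ at finitely many trial points of the form

$$x_k-\sum_{l=1}^kD_lg_l,$$

where the $D_l$ are nonnegative diagonal matrices. It then chooses $x_{k+1}$ of the same form. All choices may be random and may depend on everything observed.

This class contains steepest descent with the rules of Refs. 2 and 3, positive Barzilai–Borwein steps, the heavy-ball method, and AdaGrad. Steepest descent with backtracking, in which the estimate of $L$ is doubled after each failure and never reduced, has $N_g=O(T)$ and $N_f=O(T+\log(L/L_0))$. The next theorem shows that the linear term in $N_f$ cannot be removed within this class.

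**Theorem 5.4.** Let $\rho\ge1$, and suppose that a forward method is $\rho$-efficient on $\mathcal P(R,\infty)$. For every integer $m$ with $1\le m\le cR/\rho^3$, there is a problem with $L\le CL_0$ and $T\le Cm$ on which $\mathbb EN_f\ge m/8$. In particular, a forward method without function values must have $\rho\ge cR^{1/3}$.

**Proof.** By (10), $T(H_m)\le C_5m$. With a large constant $C_6$, put

$$K=\lceil8C_5\rho\rceil,\qquad Y=12\lceil C_6\rho m\rceil,\qquad\lambda=YK^2,\qquad m'=Y\lambda/12 .$$

Run the method on $f(\xi,v)=H_m(\xi)$, where $\xi\in\mathbb R^m$ and $v\in\mathbb R^{m'}$. Suppose that $\mathbb EN_f<m/8$.

All partial derivatives are nonpositive, so the iterates increase coordinatewise from $0$. As in Lemma 5.1(iii), the run cannot end before $\xi_m\ge1$. Let $k_i$ be the index of the first iterate with $\xi_i>1/2$, and put $k_0=1$. All query points have $\xi_i=0$ up to and including the gradient evaluation at iterate $k_{i-1}$. Hence $k_0<k_1<\dots<k_m$.

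Let phase $i$ consist of the queries after that gradient evaluation, up to and including the one at iterate $k_i$. Denote its counts by $N_{g,i}$ and $N_{f,i}$. By averaging over the phases, there is an $i$ with

$$\mathbb EN_{g,i}/K+\mathbb EN_{f,i}\le1/4 .$$

With probability at least $3/4$, this phase has no function evaluation and at most $K$ gradient evaluations. Divide $(0,1/2]$ into $4K$ equal half-open cells. On the event just described, the $\xi_i$-coordinates of the iterates visit at most $K$ cells. Hence there is a fixed cell for which the following event $\mathcal E$ has probability at least $1/2$: phase $i$ has no function evaluation, and no iterate visits the cell.

Let $\psi$ rise from $0$ to $Y$ in the middle half of this cell, along a rescaled copy of $\Psi$. Define

$$\tilde f(\xi,v)=H_i(\xi_1,\dots,\xi_i)+\psi(\xi_i)+\Psi(\xi_i)H_{m'}(\lambda v)/\lambda .$$

The last term is at least $-Y$, and it is nonzero only where $\psi(\xi_i)=Y$. Thus $\tilde f\ge-12m$, while $\tilde f(0)<0$. By (10),

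$$L(\tilde f)\le C\big(1+YK^2+Y+\sqrt{m'}+\lambda\big)\le C\lambda,\qquad T(\tilde f)\le C_7\lambda m,$$

where $C$ and $C_7$ do not depend on $C_6$. Fix $C_6>2C_7$. Since $\lambda=O(\rho^3m)$, the restriction on $m$ ensures that $\tilde f\in\mathcal P(R,\infty)$.

Run the method on $\tilde f$ with the same random choices. On $\mathcal E$, the two runs agree through the choice of iterate $k_i$. Indeed, all earlier function evaluations have $\xi_i=0$, and all earlier gradients are taken outside the cell with $\xi_i\le1/2$. At all these points, the later coordinates are zero.

Wherever $\xi_i>1/2$, all partial derivatives of $\tilde f$ are nonpositive. The subsequent iterates therefore remain nonnegative and keep $\xi_i>1/2$. The argument of Lemma 5.1(iii) gives $\|\nabla\tilde f\|\ge2$ until $\lambda v_{m'}\ge1$. Each iteration makes at most one new coordinate of $v$ nonzero. Consequently, on $\tilde f$,

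$$\mathbb EN_g\ge m'/2\ge C_6\rho\lambda m/2>\rho T(\tilde f),$$

which contradicts $\rho$-efficiency. The last assertion follows by taking $m=1$. □

## 6. Conclusions

We have determined, up to constant factors, how many function values compensate for an unknown Lipschitz constant in smooth nonconvex minimization in unrestricted dimension. If the gradient count is to be $O(T)$ for all $L$ and $\Delta$, forward methods need on the order of $T$ function values in the worst case. Deterministic methods that may discard steps need on the order of $\log T+\log\log(L/L_0)$. Randomized methods need only the second term, which is the cost of one line search. Theorem 5.3 also gives the saving in function values obtained from a larger derivative budget, for derivatives of every order.

These results concern exact evaluations and a global Lipschitz constant, and we have made no numerical comparison. The lazy rule never lowers its estimate, whereas the secant estimates of Ref. 3 can follow the local curvature. It remains to determine how many function values are needed to exploit curvature that varies along the path, and how the bounds change when the function values are noisy.

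## References

1. Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A., *Lower Bounds for Finding Stationary Points I*, Mathematical Programming, Vol. 184, pp. 71–120, 2020.
2. Armijo, L., *Minimization of Functions Having Lipschitz Continuous First Partial Derivatives*, Pacific Journal of Mathematics, Vol. 16, pp. 1–3, 1966.
3. Shi, Z. J., and Shen, J., *New Inexact Line Search Method for Unconstrained Optimization*, Journal of Optimization Theory and Applications, Vol. 127, pp. 425–446, 2005.
4. Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A., and Toint, P. L., *Worst-Case Evaluation Complexity for Unconstrained Nonlinear Optimization Using High-Order Regularized Models*, Mathematical Programming, Vol. 163, pp. 359–368, 2017.
5. Chamberlain, R. M., Powell, M. J. D., Lemaréchal, C., and Pedersen, H. C., *The Watchdog Technique for Forcing Convergence in Algorithms for Constrained Optimization*, Mathematical Programming Study, Vol. 16, pp. 1–17, 1982.
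6. Grippo, L., Lampariello, F., and Lucidi, S., *A Class of Nonmonotone Stabilization Methods in Unconstrained Optimization*, Numerische Mathematik, Vol. 59, pp. 779–805, 1991.
7. Ward, R., Wu, X., and Bottou, L., *AdaGrad Stepsizes: Sharp Convergence over Nonconvex Landscapes*, Journal of Machine Learning Research, Vol. 21, 2020.
8. Gratton, S., Jerad, S., and Toint, P. L., *Convergence Properties of an Objective-Function-Free Optimization Regularization Algorithm, Including an $O(\epsilon^{-3/2})$ Complexity Bound*, SIAM Journal on Optimization, Vol. 33, pp. 1621–1646, 2023.
9. Malitsky, Y., and Mishchenko, K., *Adaptive Gradient Descent without Descent*, International Conference on Machine Learning, 2020.
10. Chewi, S., Bubeck, S., and Salim, A., *On the Complexity of Finding Stationary Points of Smooth Functions in One Dimension*, International Conference on Algorithmic Learning Theory, 2023.
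11. Jordan, M. I., Kornowski, G., Lin, T., Shamir, O., and Zampetakis, M., *Deterministic Nonsmooth Nonconvex Optimization*, Conference on Learning Theory, 2023.
12. Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z., *Gradient-Hessian Query Tradeoffs: Matching Lower Bounds in Logarithmic Dimension*, Preprint arXiv:2610.22208, 2026.
13. *The Price of Adaptivity for Trust Region Methods in Nonconvex Optimization*, Preprint arXiv:2612.08428, 2026.
14. Carmon, Y., and Hinder, O., *Making SGD Parameter-Free*, Conference on Learning Theory, 2022.
15. Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A., *Complexity of Finding Stationary Points of Nonconvex Nonsmooth Functions*, International Conference on Machine Learning, 2020.
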